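# A worst-case validation criterion to determine the structural dimension with a diverging number of covariates

Claude

*Autonomous unpublished manuscript*

## Summary

The validated information criterion of Ma & Zhang (2015) selects the structural dimension consistently, without the linearity condition, when the number $p$ of covariates is fixed. We propose a criterion that validates each candidate model against the least favourable additional direction, and prove its consistency for $p=o(n)$. We require that the structural dimension be fixed, that the regression on the true indices be mildly regular, and that smaller models stay a positive distance from the truth. Neither linearity nor sparsity is assumed. When the indices are bounded in probability and the response has a fixed, positive and continuous density given them, we find the exact exponential rate of the underselection probability, whatever the distribution of the other covariates. If, moreover, the covariates are initial segments of a fixed sequence, up to unknown linear transformations, then no consistent procedure has a better rate. For consistency over these models, $p=o(n)$ is necessary even with normal covariates. The results are theoretical, and the criterion involves a combinatorial search.

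*Some key words*: Dimension reduction; Diverging dimension; Error exponent; Linearity condition; Model selection; Structural dimension.

## 1. Introduction

Suppose that we observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $Y\in\mathbb R$. A sufficient dimension reduction model states that

$$\mathrm{pr}(Y\le y\mid X)=F(y\mid Z),\qquad Z=B^{\mathrm T}X, \tag{1}$$

for a $p\times d$ matrix $B$ and an unspecified link $F$. The smallest possible $d$ is the structural dimension. Selecting too large a dimension costs efficiency, whereas selecting too small a dimension discards information about $Y$ that no later analysis can recover.

Many procedures estimate $d$ as the rank of a matrix, by sequential tests (Li, 1991), information criteria (Zhu et al., 2006), or resampling and augmentation (Luo & Li, 2016, 2021). With inverse regression matrices, some of this theory allows $p$ to grow; see also Lin et al. (2018), who identify $p/n\to0$ as the condition for consistency of sliced inverse regression. The rank is guaranteed to equal $d$ only under linearity and coverage conditions. For normal covariates, Damian et al. (2025) study recovery of the indices with general links and large $p$. Bruna & Hsu (2025) review this area, including covering arguments for estimating a subspace from a sample of size proportional to $p$.

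A second group of procedures compares prediction errors (Xia et al., 2002; Huang & Chiang, 2017; Yang & Yang, 2025). These avoid linearity, and their consistency is derived from convergence rates of fitted regressions. Yu et al. (2026) also bound the underselection probability, up to an additive $o(1)$ term, for learners that converge faster than $n^{-1/4}$.

Our starting point is Ma & Zhang (2015), who check a model of dimension $k$ by evaluating the estimating functions of Ma & Zhu (2012) in two prespecified enlargements of dimension $k+1$. Their Theorem 1 gives $\mathrm{pr}(\hat d=d)\to1$ for fixed $p$. It assumes densities bounded away from zero, smoothness that increases with the dimension, and population estimating equations with at most one solution in each dimension up to $d$, a requirement they relax to finitely many solutions.

That theorem leaves open how many covariates can be handled without linearity, and how small the error probability can be. We address the two questions together. Optimal exponential rates of underselection have been studied for nested parametric families and hidden Markov models (Gassiat & Boucheron, 2003; Chambaz, 2006), and we adopt the notion of optimality used there. We know of no corresponding result for the structural dimension, where every candidate model is infinite-dimensional and here also changes with $n$.

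Prespecified enlargements become ineffective as $p$ grows. For instance, let $X\sim N(0,I_p)$ and $Y=\cos(u^{\mathrm T}X)+\epsilon$ with independent noise, and let $u$ and $v$ be unit vectors. A Hermite expansion shows that no function of $v^{\mathrm T}X$ has correlation above $(u^{\mathrm T}v)^2$ with any function of $Y$. For a typical $u$ this is of order $1/p$, which is below the sampling error once $p$ is much larger than $n^{1/2}$. We therefore let the data choose the validating direction. One additional direction turns out to suffice, however many are missing, and searching over both the candidate and the validating directions has no cost on the exponential scale.

## 2. Worst-case validation criterion

A half-space is a set $H=\{x:v^{\mathrm T}x\ge t\}$, where $v=0$ is allowed. Starting from the single cell $\mathbb R^p$, a cut replaces one cell $A$ by $A\cap H$ and $A\setminus H$. Let $\mathcal T_k$ be the collection of partitions obtained by at most $N-1$ cuts whose vectors $v$ span a space of dimension at most $k$. Write $\pi(x)$ for the cell of the partition $\pi$ that contains $x$. If $\pi\in\mathcal T_k$, then $\pi(x)$ is a function of $\beta^{\mathrm T}x$ for some $p\times k$ matrix $\beta$. Slicing each coordinate of $\beta^{\mathrm T}x$ into $m$ intervals gives a member of $\mathcal T_k$ whenever $m^k\le N$.

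For a distribution $P$ of $(X,Y)$, define

$$\Delta(P,\pi)=\sup_{v,t,y}\ \sum_{A\in\pi}P(X\in A)\,\Big|\mathrm{cov}_P\{1(v^{\mathrm T}X\ge t),\,1(Y\le y)\mid X\in A\}\Big|, \tag{2}$$

where cells of probability zero contribute zero. Each term is the mean of a product of two residuals, as in Ma & Zhu (2012), and $v$ enlarges the candidate model by one direction, as in Ma & Zhang (2015). Model checks based on half-space indicators appear in Escanciano (2006).

Let $\hat P$ be the empirical distribution. The worst-case validation criterion and the selected dimension are

$$\mathrm{WVC}(k)=\min_{\pi\in\mathcal T_k}\Delta(\hat P,\pi),\qquad \hat d=\min\{k\ge0:\mathrm{WVC}(k)\le\lambda\}, \tag{3}$$

with $\hat d=p$ if no $k<p$ qualifies. We use a threshold in place of an additive penalty so that a chance poor fit of a large model cannot favour a small one. The rule needs no upper bound on $d$. It is invariant under nonsingular affine transformations of $X$ and strictly increasing transformations of $Y$. The optimization in (3) involves finitely many divisions of the sample, but we do not claim that it can be done in time polynomial in $p$.

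Put $r=n/(p+1)$. Except in Theorem 4, we assume that

$$r\to\infty,\qquad N\to\infty,\qquad\lambda\to0,\qquad N\log r=o(r\lambda^2). \tag{4}$$

Whenever $p=o(n)$, these requirements are met by the default choice $N=\lfloor r^{1/2}\rfloor$ and $\lambda=1/\log r$.

## 3. Selection consistency

The distribution $P=P_n$, and with it $p$, $B$ and $F$, may depend on $n$, while $d$ does not. We use the following conditions.

*Condition* 1. Either (a) the distribution of $(Z,Y)$ does not depend on $n$, or (b) $Z$ is bounded in probability and the functions $F(y\mid\cdot)$, indexed by $y$ and $n$, are equicontinuous on every ball.

*Condition* 2. The approximation error

$$b_n=\inf_{\pi\in\mathcal T_d}\sup_y E\big|F(y\mid Z)-\mathrm{pr}\{Y\le y\mid\pi(X)\}\big|$$

is $o(\lambda)$.

*Condition* 3. If $d\ge1$, then $\liminf_n\delta_n>0$, where

$$\delta_n=\inf_{\beta\in\mathbb R^{p\times(d-1)}}\sup_y E\big[\{F(y\mid Z)-\mathrm{pr}(Y\le y\mid\beta^{\mathrm T}X)\}^2\big].$$

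Condition 1 concerns only the response and the $d$ true indices. Condition 2 prevents the threshold from decreasing too quickly. Condition 3 says that the last index does not become redundant in the limit. It can fail if the signal vanishes, if added covariates reproduce nonlinear functions of $Z$, or if a discrete index can be encoded in another index. The following result gives sufficient conditions.

**Proposition 1.** (i) *Condition 1 implies $b_n\to0$. Suppose further that, for constants $\alpha,L>0$, all $y$ and $n$, and all $R\ge1$,*

$$\mathrm{pr}(\|Z\|\ge R)\le LR^{-\alpha},\qquad |F(y\mid z)-F(y\mid z')|\le LR^L\|z-z'\|^\alpha\quad(\|z\|,\|z'\|\le R).$$

*Then $b_n=O(N^{-c})$ for some $c>0$, so Condition 2 holds for the default $N$ and $\lambda$.*

(ii) *Condition 3 holds if $P$ does not depend on $n$ and $X$ has a Lebesgue density.*

(iii) *Suppose that $F$ does not depend on $n$, and that the regression of $Y$ on $Z$ with link $F$ has structural dimension $d$ when $Z$ has a fixed absolutely continuous distribution $\nu$. Write $X=\Gamma Z+V$ for some $p\times d$ matrix $\Gamma$. Condition 3 holds if, for a constant $c>0$, the conditional distribution of $Z$ given $V$ is bounded below by $c\nu$ with probability at least $c$.*

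**Theorem 1.** *Under (4) and Conditions 1–3, there is a constant $c>0$ such that, for all large $n$,*

$$\mathrm{pr}(\hat d<d)\le\exp(-cn),\qquad \mathrm{pr}(\hat d>d)\le\exp(-cn\lambda^2).$$

*Both bounds are summable, so with probability one $\hat d=d$ for all large $n$.*

All proofs are in the Appendix. Theorem 1 allows any $p=o(n)$, with no logarithmic loss, and puts no moment or eigenvalue condition on the full vector $X$.

For a fixed distribution in which $X$ has a density, Conditions 1 and 3 hold automatically. No uniqueness condition on estimating equations and no bound on the density is then needed, and an arbitrarily small unknown Hölder exponent suffices for every $d$. Our assumptions and those of Ma & Zhang (2015) are not nested, however. Their smoothness conditions involve only the chosen estimating functions, and with discrete covariates our Condition 3 must be checked.

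Some restriction like Condition 2 should be expected. Sutherland (2026) shows that conditional independence cannot be tested consistently over all bounded densities, even when the conditioning variable is known.

## 4. Selection efficiency

We next determine the exact exponential rate of underselection. Let $F_z$ be the distribution with distribution function $F(\cdot\mid z)$.

*Condition* 4. The index $Z$ is bounded in probability and $F$ does not depend on $n$. Each $F_z$ has a density $f(y\mid z)$ with respect to a $\sigma$-finite measure $\mu$ on a closed set $\mathcal Y\subset\mathbb R$, and $f$ is positive and continuous on $\mathcal Y\times\mathbb R^d$.

This covers normal, binary and Poisson responses whose parameters are continuous in $z$ and nondegenerate. By Scheffé's lemma, it implies Condition 1(b).

Let $K(Q,P)=\int\log(\mathrm dQ/\mathrm dP)\,\mathrm dQ$, taken to be infinite unless $Q$ is absolutely continuous with respect to $P$. Define

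$$\mathcal E_k(P)=\inf\{K(Q,P):Q\text{ has structural dimension at most }k\}.$$

Suppose that $Y$ given $X=x$ has distribution $q_x$ under $Q$. The chain rule gives $K(Q,P)=K(Q_X,P_X)+E_Q\{K(q_X,F_Z)\}$. For given $q$, this is minimized by taking $Q_X(\mathrm dx)$ proportional to $\exp\{-K(q_x,F_{B^{\mathrm T}x})\}P_X(\mathrm dx)$, and the minimum is minus the logarithm of the normalizing constant. Hence

$$\mathcal E_k(P)=-\log\sup_{\beta,q}E\exp\{-K(q_{\beta^{\mathrm T}X},F_Z)\}, \tag{5}$$

where $\beta\in\mathbb R^{p\times k}$ and $q$ ranges over probability kernels from $\mathbb R^k$ to $\mathbb R$. The corresponding quantity for partitions is

$$\mathcal E_{k,N}(P)=-\log\sup_{\pi\in\mathcal T_k,\;q}E\exp\{-K(q_{\pi(X)},F_Z)\}\ \ge\ \mathcal E_k(P). \tag{6}$$

**Theorem 2.** *Under (4) and Condition 4, for each $k<d$,*

$$n^{-1}\log\mathrm{pr}(\hat d\le k)=-\mathcal E_{k,N}(P_n)+o(1).$$

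*In particular, $\mathrm{pr}(\hat d\le k)\le\exp\{-n\mathcal E_k(P_n)+o(n)\}$.*

Conditions 2 and 3 are not needed here. The distribution of $X$ given $Z$ is unrestricted: it may be discrete, singular or heavy-tailed, and it may change arbitrarily with $n$.

To compare procedures, we consider designs for which the rate has a limit. Call the design nested if $p$ is nondecreasing in $n$ and

$$X=M_n(\xi_1,\ldots,\xi_p)^{\mathrm T},\qquad Z=(\xi_1,\ldots,\xi_d)^{\mathrm T},$$

where $(\xi_1,\xi_2,\ldots)$ has an arbitrary fixed distribution and the matrices $M_n$ are nonsingular and unknown. Every fixed distribution of $X$ gives a nested design. Because of $M_n$, neither the order of the covariates nor sparsity of $B$ can be exploited. For a nested design with a fixed link, (5) shows that $\mathcal E_k(P_n)$ decreases to a limit, which we denote by $\mathcal E_k^*$.

**Theorem 3.** *Assume (4) and Condition 4, let the design be nested, and let $k<d$.*

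(i) *The rule (3) satisfies $n^{-1}\log\mathrm{pr}(\hat d\le k)\to-\mathcal E_k^*$.*

(ii) *Let $\tilde d$ be any estimator that is consistent for every sequence of models with the same $p$ that satisfies Conditions 1(a), 2 and 3, has bounded indices, and has a link that is infinitely differentiable in the indices. Then*

$$\liminf_n n^{-1}\log\mathrm{pr}(\tilde d\le k)\ge-\mathcal E_k^*.$$

By Theorem 1, $\hat d$ is one of the estimators in (ii). It is therefore optimal among them, simultaneously for all $k<d$ and for every tuning that satisfies (4). Under Condition 3 the rates $\mathcal E_k^*$ are positive, because the first bound in Theorem 1 does not use Condition 2. For $k=0$, the quantity $\mathcal E_k(P)$ is the classical form of the tumula information of Schmitt et al. (2026).

Finally, the growth condition cannot be relaxed. Fix $k\ge0$, let $X\sim N(0,I_p)$, and let $Y\in\{-1,1\}$ satisfy

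$$E(Y\mid X)=\tfrac14\exp\{-(X_1^2+\cdots+X_k^2)\}+\theta\{\cos(u^{\mathrm T}X)-e^{-1/2}\}. \tag{7}$$

Here $X_1,\ldots,X_k$ are the first $k$ coordinates of $X$, $0\le\theta\le1/8$, and $u$ is a unit vector whose first $k$ entries vanish. The structural dimension is $k$ if $\theta=0$ and $k+1$ otherwise. For fixed $\theta$ and $p=o(n)$, Proposition 1 shows that Theorem 1 covers these models.

**Theorem 4.** *Suppose that $\limsup_n p/n>0$. For every $\varepsilon>0$ there is a fixed $\theta\in(0,1/8]$ such that, for any estimator $\tilde d$, some sequence of vectors $u$ in (7) gives*

$$\limsup_n\{\mathrm{pr}_0(\tilde d\ne k)+\mathrm{pr}_{\theta,u}(\tilde d\ne k+1)\}\ge1-\varepsilon.$$

The proof is a second-moment calculation of the kind used for even links in phase retrieval (Mondelli & Montanari, 2019). We include it to show that Theorem 1 covers the largest possible range of $p$.

## 5. Examples

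Let $Y=m(Z)+\sigma\epsilon$, where $m$ is a fixed continuous function, $\sigma>0$, and $\epsilon$ is standard normal and independent of $X$. If $q$ has mean $c$, then

$$K\{q,N(m,\sigma^2)\}=K\{q,N(c,\sigma^2)\}+(m-c)^2/(2\sigma^2).$$

Thus (5) becomes

$$\mathcal E_k(P)=-\log\sup_{\beta,\,c(\cdot)}E\exp\left[-\frac{\{m(Z)-c(\beta^{\mathrm T}X)\}^2}{2\sigma^2}\right].$$

Next, take a nested design in which $(\xi_{s+1},\xi_{s+2},\ldots)$ is independent of $(\xi_1,\ldots,\xi_s)$, for a fixed $s$ with $d\le s\le p$. Given the later variables, $\beta^{\mathrm T}X$ is a shifted linear function of the first $s$. The later variables therefore do not increase the supremum in (5). Under Condition 4, our rule with $o(n)$ covariates then attains the best rate available to a consistent procedure that is handed $\xi_1,\ldots,\xi_s$.

Normal covariates with any nonsingular covariance matrix and $Z\sim N(0,I_d)$ have this form with $s=d$. For instance, if $d=1$ and $Y=\theta Z+\epsilon$ with $\theta\neq0$, then

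$$\mathrm{pr}(\hat d=0)=(1+\theta^2)^{-n/2}e^{o(n)}.$$

For a design that need not be nested or satisfy linearity, let $X=W+G$, where $G\sim N(0,\tau^2I_p)$ for a fixed $\tau>0$ and $W$ is any vector independent of $G$. Suppose that $B^{\mathrm T}B=I_d$ and that $B^{\mathrm T}W$ is bounded in probability. Take $\Gamma=B$, so that $V=(I_p-BB^{\mathrm T})X$, and choose $R$ with $\mathrm{pr}(\|B^{\mathrm T}W\|>R)\le1/4$. With probability at least $1/2$, we have $\mathrm{pr}(\|B^{\mathrm T}W\|\le R\mid V)\ge1/2$. Since $B^{\mathrm T}G$ is independent of $(W,V)$ and $\|z-w\|^2\le2\|z\|^2+2\|w\|^2$, the conditional density of $Z$ is then at least a constant times that of $N(0,\tau^2I_d/2)$. Proposition 1(iii) gives Condition 3 for every fixed link that needs all $d$ indices on $\mathbb R^d$.

## Appendix

### *Preliminary lemmas*

In this Appendix, $(X_i,Y_i)$ denotes the $i$th observation and $Z_i=B^{\mathrm T}X_i$. Put $\rho=N(\log r)/r$, so that $\rho=o(\lambda^2)$ by (4). Since $n=r(p+1)$, we have $N\log(n+1)=O(n\rho)$.

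We use two standard facts (Devroye et al., 1996, Theorem 12.5 and Ch. 13). First, half-spaces pick out at most $h_M=\{eM/(p+1)\}^{p+1}$ subsets of $M\ge p+1$ points in $\mathbb R^p$. Second, if a class $\mathcal C$ picks out at most $S$ subsets of any $M$ points, then the empirical distribution $\hat P_M$ of $M$ independent observations satisfies

$$\mathrm{pr}\Big\{\sup_{C\in\mathcal C}|\hat P_M(C)-P(C)|>t\Big\}\le8S\exp(-Mt^2/32). \tag{A1}$$

All our classes have finite-dimensional Borel parameterizations, so the suprema are measurable after completion.

Each cut is specified by a cell and a half-space. Hence $\mathcal T_p$ induces at most $(Nh_M)^N$ partitions of $M$ points. For each fixed positive integer $\kappa$,

$$\log\{(Nh_{\kappa n})^N\}=O(n\rho)=o(n). \tag{A2}$$

This way of handling data-dependent partitions follows Lugosi & Nobel (1996).

**Lemma A1.** *For all large $n$, every distribution $P$ and every $t\ge\lambda/2$,*

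$$\mathrm{pr}\Big\{\sup_{\pi\in\mathcal T_p}|\Delta(\hat P,\pi)-\Delta(P,\pi)|>t\Big\}\le\exp(-nt^2/4096).$$

*Proof.* A term of (2) is $|a_1-a_2a_3/a_4|$, where $a_1,\ldots,a_4$ are the probabilities of

$$(A\cap H)\times(-\infty,y],\qquad (A\cap H)\times\mathbb R,\qquad A\times(-\infty,y],\qquad A\times\mathbb R.$$

On the convex set $0\le a_2,a_3\le a_4$, the function $a_2a_3/a_4$ is continuous, and away from the origin its partial derivatives are bounded in absolute value by one. The term therefore changes by at most the sum of the absolute changes in $a_1,\ldots,a_4$.

Sum over the cells, grouping them by the sign of each change. This gives

$$|\Delta(\hat P,\pi)-\Delta(P,\pi)|\le8\sup_{C\in\mathcal C}|\hat P(C)-P(C)|,$$

where $\mathcal C$ consists of the sets $(U\cap H)\times(-\infty,y]$, with $y\le\infty$ and $U$ a union of cells of a member of $\mathcal T_p$. This class picks out at most $2^N(Nh_n)^Nh_n(n+1)=\exp\{O(n\rho)\}$ subsets of $n$ points. By (A1), the probability is at most $\exp\{O(n\rho)-nt^2/2048\}$, and $\rho=o(\lambda^2)$. $\square$

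The next lemma explains why one validating direction suffices. The representation by step functions in its proof is classical; see Ito (1991). Let $C_c^\infty$ denote the infinitely differentiable functions on $\mathbb R^d$ with compact support.

**Lemma A2.** *For each $\phi\in C_c^\infty$ there is a constant $C_\phi$ such that, for all $p$, $B$, $\pi$ and $y$ and every distribution $P$,*

$$\Big|E_P\Big(\phi(B^{\mathrm T}X)\big[1(Y\le y)-P\{Y\le y\mid\pi(X)\}\big]\Big)\Big|\le C_\phi\,\Delta(P,\pi).$$

*Proof.* Write $\phi(z)=\int\hat\phi(\omega)e^{\mathrm i\omega^{\mathrm T}z}\,\mathrm d\omega$, where $\hat\phi$ is a Schwartz function. In polar coordinates, $\phi(z)=\int g_u(u^{\mathrm T}z)\,\mathrm du$, where $u$ ranges over the unit sphere and

$$g_u(t)=\mathrm{Re}\int_0^\infty s^{d-1}\hat\phi(su)e^{\mathrm ist}\,\mathrm ds.$$

The function $s^d\hat\phi(su)$ vanishes at $s=0$, so two integrations by parts give $|g_u'(t)|\le C/(1+t^2)$ uniformly in $u$. Also $g_u(-\infty)=0$, by the Riemann–Lebesgue lemma. Thus

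$$\phi(z)=\iint g_u'(t)\,1(u^{\mathrm T}z\ge t)\,\mathrm dt\,\mathrm du.$$

With $\phi(B^{\mathrm T}X)$ replaced by $1\{(Bu)^{\mathrm T}X\ge t\}$, the expectation in the lemma is at most $\Delta(P,\pi)$ in absolute value. Fubini's theorem gives the result with $C_\phi=\iint|g_u'(t)|\,\mathrm dt\,\mathrm du$. $\square$

The third lemma allows a supremum to be taken outside an expectation without changing the exponential rate. The use of a much larger auxiliary sample is due to Devroye (1982).

**Lemma A3.** *Let $\Psi_n$ be classes of functions with values in a fixed interval $[0,b]$. Suppose that, for each fixed integer $\kappa$, the class $\Psi_n$ has at most $e^{o(n)}$ distinct restrictions to any $\kappa n$ points. Then, for each $\eta>0$,*

$$E\sup_{\psi\in\Psi_n}\prod_{i=1}^n\psi(X_i)\le e^{o(n)}\Big\{\sup_{\psi\in\Psi_n}E\psi(X)+\eta\Big\}^n.$$

*Proof.* Choose $\kappa$ so that $b\exp\{-\kappa\eta^2/(32b^2)\}\le\eta$. Extend the sample to size $M=\kappa n$, and let $S=e^{o(n)}$ bound the number of restrictions.

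By exchangeability, the left side is unchanged if we average over all subsets of size $n$ of the extended sample. Maclaurin's inequality states that the average of the products over these subsets, for $M$ nonnegative numbers, is at most the $n$th power of their mean. Bounding the supremum by a sum over restrictions, we obtain

$$E\sup_\psi\prod_{i=1}^n\psi(X_i)\le S\,E\sup_\psi\Big\{M^{-1}\sum_{i=1}^M\psi(X_i)\Big\}^n.$$

Now $\psi=\int_0^b1(\psi>t)\,\mathrm dt$, and the sets $\{\psi>t\}$ pick out at most $(M+1)S$ subsets. By (A1), the probability that some sample mean exceeds its expectation by more than $\eta$ is at most $8(M+1)S\exp\{-M\eta^2/(32b^2)\}$. The last display is therefore at most

$$S\Big\{\sup_\psi E\psi(X)+\eta\Big\}^n+8(M+1)S^2\eta^n.\qquad\square$$

The last lemma discretizes the response. For sets $C_1,\ldots,C_J$ and a probability vector $a$, write

$$\bar K(a,z)=\sum_ja_j\log\{a_j/F_z(C_j)\}.$$

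**Lemma A4.** *Assume Condition 4, and fix $\eta\in(0,1)$ and $R_0>0$. There are disjoint sets $C_1,\ldots,C_J$ of positive $\mu$-measure covering $\mu$-almost all of $\mathbb R$, each an interval $(s,t]$ or the complement of one, and a finite set $\mathcal S$ of distributions, with the following property. To each probability vector $a$ one can assign, measurably, $q(a)\in\mathcal S$ such that*

$$\exp\{-\bar K(a,z)\}\le\exp[-K\{q(a),F_z\}]+\eta\qquad(\|z\|\le R_0). \tag{A3}$$

*Proof.* Throughout, $\|z\|\le R_0$. Let $\tau\in(0,\eta/2)$ be small. By Scheffé's lemma the distributions $F_z$ form a compact set in total variation. Hence some set $C_*=\mathbb R\setminus(-T,T]$ has $F_z(C_*)\le\tau$ for all $z$.

By uniform continuity, divide $(-T,T]$ into intervals on each of which $\log\{f(y\mid z)/f(y\mid0)\}$ varies by at most $\tau$ as a function of $y\in\mathcal Y$, for every $z$. Let $C_1,\ldots,C_J$ be these intervals together with $C_*$, omitting any $\mu$-null set. For $C_j\ne C_*$, the density of $F_0(\cdot\mid C_j)$ with respect to $F_z(\cdot\mid C_j)$ is at most $e^\tau$.

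Let $w$ be the mass that $a$ gives to $C_*$. If $w=1$, the left side of (A3) is at most $\tau$, and any distribution will do. Otherwise, let $a'$ be $a$ conditioned on the other sets, and put $q=\sum_ja_j'F_0(\cdot\mid C_j)$. With $h(w)=-w\log w-(1-w)\log(1-w)$, the chain rule and direct calculation give

$$K(q,F_z)\le\bar K(a',z)+\tau,\qquad \bar K(a,z)\ge(1-w)\bar K(a',z)+w\log(1/\tau)-h(w).$$

If $\bar K(a,z)>\log(2/\eta)$, the left side of (A3) is below $\eta/2$. If not, then $w\le\log(4/\eta)/\log(1/\tau)$, and

$$K(q,F_z)\le\frac{\bar K(a,z)+h(w)}{1-w}+\tau\le\bar K(a,z)+\eta/2$$

once $\tau$ is small enough in terms of $\eta$ alone. In both cases $q$ satisfies (A3) with $\eta/2$ in place of $\eta$.

Finally, $\exp\{-\bar K(a,z)\}$ is uniformly continuous on the product of the simplex and the ball. Rounding $a$ to a fine finite net before constructing $q$ costs at most another $\eta/2$ and makes $\mathcal S$ finite. $\square$

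### *Proof of Proposition 1*

The case $d=0$ is trivial, so let $d\ge1$. Under Condition 1, for each $\varepsilon>0$ there is a finite set $\Phi\subset C_c^\infty$, not depending on $n$, such that

$$\min_{\phi\in\Phi}E|F(y\mid Z)-\phi(Z)|\le\varepsilon\quad\text{for all }y\text{ and }n. \tag{A4}$$

In case (a), the $L_1$ distance between $F(y\mid Z)$ and $F(y'\mid Z)$ is $|\mathrm{pr}(Y\le y)-\mathrm{pr}(Y\le y')|$. The family is therefore totally bounded, and $C_c^\infty$ is dense in $L_1$. In case (b), apply the Arzelà–Ascoli theorem on a ball of probability at least $1-\varepsilon/2$, and take smooth approximants with values in $[0,1]$.

(i) Choose a finite grid in $\mathbb R^d$ on each cell of which every $\phi\in\Phi$ varies by at most $\varepsilon$. For large $n$ it defines a member of $\mathcal T_d$. Conditional expectation is a contraction in $L_1$, so $b_n\le3\varepsilon$.

For the rate, split each coordinate of $z$ into $m=\lfloor N^{1/d}\rfloor$ intervals, of which $m-2$ divide $[-R,R)$ equally. Then $b_n=O\{R^L(R/m)^\alpha+R^{-\alpha}\}$. Take $R=m^{\alpha/(L+2\alpha)}$.

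(ii) Suppose that the infimum defining $\delta_n$ is zero, and let $\beta_j$ be a minimizing sequence. Enlarging the column space can only reduce the error, so we may take the columns to be orthonormal. Along a subsequence, $\beta_j=O_j\beta$ with orthogonal matrices $O_j\to I_p$.

Since $d$ is minimal, there is a $y$ for which $g(X)=F(y\mid Z)-\mathrm{pr}(Y\le y\mid\beta^{\mathrm T}X)$ has $E\{g(X)^2\}>0$. Let $w$ be the product of $g$ and the density of $X$. Because $E\{g(X)\mid\beta^{\mathrm T}X\}=0$, every measurable function $c$ with $|c|\le1$ satisfies

$$|E\{g(X)c(\beta_j^{\mathrm T}X)\}|=\Big|\int\{w(O_jx)-w(x)\}c(\beta^{\mathrm T}x)\,\mathrm dx\Big|\le\int|w(O_jx)-w(x)|\,\mathrm dx.$$

The right side tends to zero, since rotations act continuously on $L_1$. Hence

$$E\big[g(X)\{F(y\mid Z)-\mathrm{pr}(Y\le y\mid\beta_j^{\mathrm T}X)\}\big]\to E\{g(X)^2\}>0.$$

By the Cauchy–Schwarz inequality, this contradicts the choice of $\beta_j$.

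(iii) Given $V$, any function of $\beta^{\mathrm T}X$ is a function of $\beta^{\mathrm T}\Gamma Z$. Thus, for every $y$,

$$E\big[\{F(y\mid Z)-\mathrm{pr}(Y\le y\mid\beta^{\mathrm T}X)\}^2\big]\ge c^2\inf_g\int\{F(y\mid z)-g(\beta^{\mathrm T}\Gamma z)\}^2\,\nu(\mathrm dz).$$

Take the supremum over $y$ and apply (ii) to the fixed model with covariate distribution $\nu$. $\square$

### *Proof of Theorem 1*

Each term of (2) is the absolute value of $E[1(X\in A\cap H)\{F(y\mid Z)-\mathrm{pr}(Y\le y\mid X\in A)\}]$. By Condition 2, for large $n$ some $\pi\in\mathcal T_d$ therefore has $\Delta(P,\pi)\le\lambda/2$. The event $\hat d>d$ requires $\Delta(\hat P,\pi)>\lambda$, so Lemma A1 with $t=\lambda/2$ gives the second bound.

For the first bound, let $d\ge1$ and $0<\delta<\liminf\delta_n$. Take $\Phi$ from (A4) with $\varepsilon=\delta/2$, and put $C=1+\max_{\phi\in\Phi}C_\phi$. For large $n$ and any $\pi\in\mathcal T_{d-1}$, Condition 3 provides a $y$ such that

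$$\begin{aligned}
\delta&\le E\Big(\big[F(y\mid Z)-\mathrm{pr}\{Y\le y\mid\pi(X)\}\big]^2\Big)\\
&=E\Big(F(y\mid Z)\big[1(Y\le y)-\mathrm{pr}\{Y\le y\mid\pi(X)\}\big]\Big)\le\delta/2+C\Delta(P,\pi),
\end{aligned}$$

where the last step uses (A4) and Lemma A2. Thus $\Delta(P,\pi)\ge\delta/(2C)$ throughout $\mathcal T_{d-1}$. Since $\lambda\to0$, Lemma A1 with $t=\delta/(4C)$ gives the first bound.

Finally, $\log n=O(n\rho)=o(n\lambda^2)$. Both bounds are therefore summable, and the Borel–Cantelli lemma applies. $\square$

### *Proof of Theorem 2*

Write $\mathcal E=\mathcal E_{k,N}(P_n)$. If $q$ is $F_0$ conditioned on a bounded interval of positive probability, then $K(q,F_z)$ is bounded on every ball. Since $Z$ is bounded in probability, $\mathcal E$ is bounded in $n$.

We first prove the upper bound on the probability. Fix $\eta\in(0,1)$, and make the following choices in order, none depending on $n$. Choose $R_0$ with $\mathrm{pr}(\|Z\|>R_0)\le\eta$. Take $C_1,\ldots,C_J$ and $\mathcal S$ from Lemma A4. Then choose $R\ge R_0$ with $J\,\mathrm{pr}(\|Z\|>R)\le\eta$.

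The functions $\ell_j(z)=\log F_z(C_j)$ are continuous and nonpositive. There are thus $\phi_j\in C_c^\infty$ such that

$$\ell_j\le\phi_j\le\eta\ \text{ everywhere},\qquad\phi_j(z)\le\ell_j(z)+\eta\quad(\|z\|\le R). \tag{A5}$$

To obtain $\phi_j$, take a smooth function between $\ell_j$ and $\ell_j+\eta$ on the ball of radius $R+1$. Multiply it by a smooth cut-off with values in $[0,1]$ that is supported in this ball and equals one on the ball of radius $R$.

Condition on $X_1,\ldots,X_n$ and fix $\pi\in\mathcal T_k$. Define $j_i$ by $Y_i\in C_{j_i}$, and let $a_A$ be the vector of relative frequencies of the $j_i$ within the cell $A$. The indicator of $C_j$ is, up to a constant, a difference of two indicators $1(\cdot\le y)$. Lemma A2, applied to $\hat P$, shows that $\Delta(\hat P,\pi)\le\lambda$ implies

$$\sum_{i=1}^n\phi_{j_i}(Z_i)\le\sum_{i=1}^n\sum_{j=1}^Ja_{\pi(X_i),j}\,\phi_j(Z_i)+Cn\lambda,\qquad C=2\sum_jC_{\phi_j}. \tag{A6}$$

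We now count sequences, as in the method of types (Csiszár, 1998). By (A5), the conditional probability of a sequence $(j_1,\ldots,j_n)$ is at most the exponential of the left side of (A6). The number of sequences with given frequencies $(a_A)$ is a product of multinomial coefficients, and is at most

$$\exp\Big(-\sum_{i=1}^n\sum_{j=1}^Ja_{\pi(X_i),j}\log a_{\pi(X_i),j}\Big).$$

There are at most $(n+1)^{NJ}=e^{o(n)}$ arrays of frequencies. Moreover, $\Delta(\hat P,\pi)$ depends on $\pi$ only through the induced partition of the sample, and by (A2) there are $e^{o(n)}$ such partitions. Since $\lambda\to0$, it follows that

$$\mathrm{pr}(\hat d\le k\mid X_1,\ldots,X_n)\le e^{o(n)}\sup_{\pi\in\mathcal T_k,\,(a_A)}\ \prod_{i=1}^nG(a_{\pi(X_i)},Z_i),$$

where $G(a,z)=\exp[\sum_ja_j\{\phi_j(z)-\log a_j\}]$ and the $o(n)$ term is not random.

By (A5), $G(a,z)\le e^\eta\exp\{-\bar K(a,z)\}\le e^\eta$ for $\|z\|\le R$, and $G(a,z)\le e^\eta J$ for all $z$. Together with (A3), this gives

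$$e^{-\eta}G(a,z)\le\exp[-K\{q(a),F_z\}]+\eta+1(\|z\|>R_0)+J\,1(\|z\|>R).$$

Let $\Psi_n$ consist of the functions

$$\psi(x)=\exp\{-K(q_{\pi(x)},F_z)\}+\eta+1(\|z\|>R_0)+J\,1(\|z\|>R),\qquad z=B^{\mathrm T}x,$$

with $\pi\in\mathcal T_k$ and $q_A\in\mathcal S$ for each cell $A$. They take values in $[0,J+3]$. They have at most $|\mathcal S|^N(Nh_{\kappa n})^N=e^{o(n)}$ restrictions to $\kappa n$ points. By (6), they satisfy $E\psi(X)\le e^{-\mathcal E}+3\eta$. Lemma A3 now yields

$$\mathrm{pr}(\hat d\le k)\le e^{n\eta+o(n)}(e^{-\mathcal E}+4\eta)^n.$$

As $\mathcal E$ is bounded and $\eta$ is arbitrary, $n^{-1}\log\mathrm{pr}(\hat d\le k)\le-\mathcal E+o(1)$.

For the lower bound we use the change of measure in Stein's lemma. For any event $D$ determined by the sample, the data-processing inequality gives

$$nK(Q,P)\ge Q^n(D)\log\{1/P^n(D)\}-\log2. \tag{A7}$$

By (6) and the calculation preceding (5), there are $\pi\in\mathcal T_k$ and $Q_n$ such that $K(Q_n,P_n)\le\mathcal E+1/n$ and, under $Q_n$, the response depends on $X$ only through $\pi(X)$. Then $\Delta(Q_n,\pi)=0$, so Lemma A1 gives $Q_n^n(\hat d\le k)\to1$. Apply (A7) with $D=\{\hat d\le k\}$ and use the boundedness of $\mathcal E$. $\square$

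### *Proof of Theorem 3*

Let $l\le k$ be the smallest integer with $\mathcal E_l^*=\mathcal E_k^*$. Fix $\varepsilon>0$, so small that $\mathcal E_l^*+\varepsilon<\mathcal E_{l-1}^*$ if $l\ge1$. We construct a regular sequence of models of dimension $l$ whose divergence from $P_n$ is below $\mathcal E_l^*+\varepsilon$.

By (5), there are an $n_0$, an index $U=\beta^{\mathrm T}X\in\mathbb R^l$ formed at sample size $n_0$, and a kernel $q$ such that

$$E\exp\{-K(q_U,F_Z)\}>\exp(-\mathcal E_l^*-\varepsilon).$$

Apply Lemma A4 with a small $\eta$ and with $\mathrm{pr}(\|Z\|>R_0)\le\eta$. If $K(q_U,F_Z)$ is finite, it is at least $\bar K(a,Z)$ with $a_j=q_U(C_j)$, by the data-processing inequality. We may therefore replace $q$ by a kernel taking finitely many distinct values $q_1,\ldots,q_s$, while lowering the expectation by at most $2\eta$. Approximate the sets on which this kernel is constant from within by compact sets. For small enough $\eta$, we obtain disjoint compact sets $D_1,\ldots,D_s\subset\mathbb R^l$ with

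$$c=E\sum_{j=1}^s1(U\in D_j)\exp\{-K(q_j,F_Z)\}>\exp(-\mathcal E_l^*-\varepsilon).$$

As the design is nested, $U$ is a linear function $u(X)$ of $X$ for every $n\ge n_0$. Define

$$Q_n(\mathrm dx,\mathrm dy)=c^{-1}\sum_{j=1}^s1\{u(x)\in D_j\}\exp\{-K(q_j,F_{B^{\mathrm T}x})\}\,P_{n,X}(\mathrm dx)\,q_j(\mathrm dy). \tag{A8}$$

Then $K(Q_n,P_n)=-\log c<\mathcal E_k^*+\varepsilon$.

There is a fixed finite grid in $\mathbb R^l$ in which no cell meets two of the $D_j$. For large $n$ it defines a member of $\mathcal T_l\subset\mathcal T_k$, and under $Q_n$ the response depends on $X$ only through its cell. Hence

$$\mathcal E_k^*\le\mathcal E_{k,N}(P_n)\le\mathcal E_k^*+\varepsilon$$

for large $n$. Since $\varepsilon$ is arbitrary, (i) follows from Theorem 2.

For (ii), we check that $\tilde d$ must be consistent along $Q_n$. Under $Q_n$, the distribution of $(U,Y)$ does not depend on $n$, and $U$ is bounded. The link can be taken as $\sum_j\chi_j(u)q_j$, where the $\chi_j$ form a smooth partition of unity with $\chi_j=1$ on $D_j$. The grid above shows that the approximation error in Condition 2 is zero for large $n$.

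It remains to verify Condition 3 with $l$ in place of $d$, when $l\ge1$. Let $j(X)$ be the label for which $U\in D_{j(X)}$. The distinct distributions $q_1,\ldots,q_s$ are separated by their distribution functions at finitely many points $y$. If Condition 3 failed, the vector of values of the distribution function of $q_{j(X)}$ at these points could be approximated in mean square, along a subsequence, by functions of $\beta_n^{\mathrm T}X$ with $\beta_n\in\mathbb R^{p\times(l-1)}$. Choosing the nearest of the $s$ possible vectors would give functions $j_n$ with

$$\gamma_n=Q_n\{j_n(\beta_n^{\mathrm T}X)=j(X)\}\to1.$$

Using the kernel $q_{j_n(\cdot)}$ in (5), and recalling (A8), we would obtain $\mathcal E_{l-1}(P_n)\le-\log(c\gamma_n)$. Then $\mathcal E_{l-1}^*\le-\log c<\mathcal E_l^*+\varepsilon$, contrary to the choice of $\varepsilon$.

Thus Condition 3 holds, and $Q_n$ has structural dimension $l$ for large $n$. Consistency gives $Q_n^n(\tilde d\le k)\to1$. By (A7),

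$$\liminf_nn^{-1}\log\mathrm{pr}(\tilde d\le k)\ge-\mathcal E_k^*-\varepsilon.$$

Letting $\varepsilon\to0$ completes the proof. $\square$

### *Proof of Theorem 4*

Put $m=p-k$, and restrict attention to a subsequence on which $m/n$ is bounded away from zero. Let the last $m$ entries of $u$ be independent and equal to $\pm m^{-1/2}$ with equal probabilities. Write $h$ for the first term on the right of (7), and put $g(t)=\cos t-e^{-1/2}$. The likelihood ratio of one observation, relative to $\theta=0$, is

$$L_u=1+\frac{\theta Yg(u^{\mathrm T}X)}{1+Yh}.$$

Let $u'$ be an independent copy of $u$, and put $w=u^{\mathrm T}u'$. Given $u$ and $u'$, the variable $h$ is independent of $(u^{\mathrm T}X,u'^{\mathrm T}X)$, so

$$E_0(L_uL_{u'})=1+\theta^2E\{(1-h^2)^{-1}\}\,e^{-1}(\cosh w-1)\le1+\theta^2w^2.$$

The variable $w$ is the mean of $m$ independent signs, so $Ee^{tw}\le e^{t^2/(2m)}$. Let $\bar L$ be the likelihood ratio of the whole sample averaged over $u$, and let $\zeta$ be an independent standard normal variable. If $2n\theta^2<m$, then

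$$E_0(\bar L^2)\le Ee^{n\theta^2w^2}=E\exp\{(2n)^{1/2}\theta\zeta w\}\le Ee^{n\theta^2\zeta^2/m}=(1-2n\theta^2/m)^{-1/2}.$$

For a sufficiently small fixed $\theta>0$, this is at most $1+\varepsilon^2$ along the subsequence. The total variation distance between the null distribution of the sample and the mixture is then at most $\varepsilon$. The sum of the two error probabilities, averaged over $u$, is therefore at least $1-\varepsilon$. For each $n$ in the subsequence, some $u$ attains at least this average. $\square$

## References

Bruna, J. & Hsu, D. (2025). Survey on algorithms for multi-index models. arXiv:2504.05426.

Chambaz, A. (2006). Testing the order of a model. *Ann. Statist.* **34**, 1166–203.

Csiszár, I. (1998). The method of types. *IEEE Trans. Info. Theory* **44**, 2505–23.

Damian, A., Lee, J. D. & Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

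Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Mult. Anal.* **12**, 72–9.

Devroye, L., Györfi, L. & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. New York: Springer.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Economet. Theory* **22**, 1030–51.

Gassiat, E. & Boucheron, S. (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Info. Theory* **49**, 964–80.

Huang, M.-Y. & Chiang, C.-T. (2017). An effective semiparametric estimation approach for the sufficient dimension reduction model. *J. Am. Statist. Assoc.* **112**, 1296–310.

Ito, Y. (1991). Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks* **4**, 385–94.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with Discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

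Lin, Q., Zhao, Z. & Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46**, 580–610.

Lugosi, G. & Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.* **24**, 687–706.

Luo, W. & Li, B. (2016). Combining eigenvalues and variation of eigenvectors for order determination. *Biometrika* **103**, 875–87.

Luo, W. & Li, B. (2021). On order determination by predictor augmentation. *Biometrika* **108**, 557–74.

Ma, Y. & Zhang, X. (2015). A validated information criterion to determine the structural dimension in dimension reduction models. *Biometrika* **102**, 409–20.

Ma, Y. & Zhu, L. P. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

Mondelli, M. & Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comp. Math.* **19**, 703–73.

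Schmitt, L., Girardi, F. & Burri, L. (2026). Tumula information and doubly minimized Petz Rényi lautum information. arXiv:2603.17005.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Xia, Y., Tong, H., Li, W. K. & Zhu, L. X. (2002). An adaptive estimation of dimension reduction space (with Discussion). *J. R. Statist. Soc.* B **64**, 363–410.

Yang, W. & Yang, Y. (2025). Golden ratio-based sufficient dimension reduction. arXiv:2410.19300.

Yu, Y., Wang, G., Liu, L. & Zou, C. (2026). Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357.

Zhu, L. X., Miao, B. Q. & Peng, H. (2006). On sliced inverse regression with high-dimensional covariates. *J. Am. Statist. Assoc.* **101**, 630–43.
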